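\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An elementary proof of the lemon law for Wishart-sampled Lindblad operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Denisov, Laptyeva, Tarnowski, Chru\'sci\'nski and \.Zyczkowski found that the spectral bulk of a purely dissipative random Lindblad operator fills a lemon-shaped region. We prove that, for a square complex Wishart Kossakowski matrix, the empirical distribution of the rescaled eigenvalues converges in probability to a law supported exactly on this region. The proof covers both the Lindblad operator and its Ginibre model. It replaces free probability by one averaged determinant and textbook Gaussian estimates. A class of unitarily invariant correlated Wishart matrices gives the same law up to an explicit dilation. The results concern the bulk and do not exclude individual outliers.
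\end{abstract}

\maketitle

\noindent\textit{Introduction.}
An $N$-level quantum system coupled to a memoryless environment evolves under a Lindblad operator $\cL(\rho)=-i[H,\rho]+\cL_K(\rho)$, whose dissipative part is
\begin{equation}\label{gksl}
\cL_K(\rho)=\sum_{m,n=1}^{d}K_{mn}\Big[F_n\rho F_m-\tfrac12(F_mF_n\rho+\rho F_mF_n)\Big],\qquad d=N^2-1 .
\end{equation}
Here $K\ge0$ is the Kossakowski matrix and $F_1,\dots,F_d$ are orthonormal traceless Hermitian matrices. All ensembles of $K$ below are unitarily invariant, so the choice of basis plays no role.

Denisov \textit{et al.}~\cite{DLTCZ} drew $K$ at random and obtained an equation for the boundary of the spectral bulk. Their derivation has two stages. A central limit heuristic replaces $\cL_K$ by a real Ginibre matrix plus an independent Hermitian matrix, and this model is then solved with quaternionic free probability. The same approach later gave the density~\cite{T21} and the effect of a Hamiltonian~\cite{H26}; see also Refs.~\cite{LT,SRD}.

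The second stage has a rigorous counterpart. The boundary criterion for deformed Ginibre matrices goes back to Khoruzhenko~\cite{Kh}. The Brown measure of the limiting free operator has been computed by subordination and by Hamilton--Jacobi methods~\cite{BL,BCC,HZ,Zh}. \'Sniady's theorem~\cite{Sn} connects it to complex Ginibre matrices, and the universality theorem of Tao and Vu~\cite{TV} to real ones. We know of no proof of the first stage. The entries of $\cL_K$ are dependent, and limit theorems for singular values, such as that of Ref.~\cite{AN} for reshuffled Wishart matrices, do not by themselves determine eigenvalues.

In this Letter we prove both stages without using any of these results. The only inputs from random matrix theory and Gaussian analysis are three textbook facts~\cite{books}.
\begin{itemize}
\item[(F1)] If $C$ is a GOE or GUE matrix of order $N$ with $\E\Tr C^2/N\to1/4$, its eigenvalue distribution converges in probability to the semicircle law $\frac2\pi\sqrt{1-t^2}\,dt$.
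\item[(F2)] The operator norm of a Ginibre, GOE or GUE matrix of order $n$ with entry variances $O(1/n)$ has every moment bounded in $n$. It stays below a constant with probability tending to one.
\item[(F3)] A smooth function $h$ of independent standard real Gaussians satisfies $\operatorname{Var}h\le\E|\nabla h|^2$. If $|\nabla h|\le b$, then $\E h\le\log\E e^h\le\E h+b^2/2$.
\end{itemize}

Several ideas are borrowed. We follow Girko's method of logarithmic potentials~\cite{Gi}, and combine a polynomially small regularization with a crude resolvent bound as in Ref.~\cite{GKZ}. We use Lindeberg's replacement argument, as do Refs.~\cite{Ch,BvH}. The heat equation for the averaged determinant is due to Burda \textit{et al.}~\cite{Bu}; see also Ref.~\cite{dual}. Concentration was used to compare averaged and typical determinants in Ref.~\cite{BBM}, and Han and Song~\cite{HS} recently developed a related second-moment method for spectral measures. Our contributions are the two-sided estimate in Lemma~\ref{lem:pot}, which replaces both the self-consistent equations and the analysis of intermediate singular values, and Lemmas~\ref{lem:swap} and~\ref{lem:inv}, which carry it over to the Lindblad operator.

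We first state the result and show how the matrix model arises from an exact identity. We then turn to more general generators. The proofs are in the Supplemental Material.

\medskip
\noindent\textit{Purely dissipative Lindblad operators.}
Let $Z$ be a $d\times d$ complex Ginibre matrix with $\E|Z_{ij}|^2=1/d$. The ensemble and scaling of Ref.~\cite{DLTCZ} are
\begin{equation}\label{ens}
W=ZZ^\dagger,\qquad K=\frac{NW}{\Tr W},\qquad \cL'=N(\cL_K+1).
\end{equation}
Let $\mu$ be the law of the sum of two independent semicircular variables on $[-1,1]$, and put
\begin{equation}\label{u}
u(z)=\sup_{s>0}\Big\{\int\log(|z-t|^2+s)\,d\mu(t)-s\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
As $N\to\infty$, the empirical eigenvalue distribution of the operator $\cL'$ in Eq.~\eqref{ens} converges weakly, in probability, to the probability measure $\nu=\Delta u/4\pi$. The support of $\nu$ is the closure of the bounded domain
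\[
\Omega=\Big\{z:\int|z-t|^{-2}d\mu(t)>1\Big\}.
\]
Its boundary consists of the points $\pm2$ and the non-real solutions of
\begin{equation}\label{lemon}
\im[z+G(z)]=0,\qquad
G(z)=2z-\frac{2z}{3\pi}\Big[(4+z^2)\,\mathbf E\Big(\frac4{z^2}\Big)+(4-z^2)\,\mathbf K\Big(\frac4{z^2}\Big)\Big],
\end{equation}
where $\mathbf K(m)$ and $\mathbf E(m)$ are the complete elliptic integrals with parameter $m$.

The same limit holds for the model $G_R-(C\otimes\id+\id\otimes C)$, where $G_R$ is a real Ginibre matrix of order $N^2$ with entry variance $N^{-2}$, and $C$ is an independent GOE matrix of order $N$ with $\E\Tr C^2=N/4$.
\end{theorem}

\noindent The density inside the lemon comes out of the proof; see Eq.~\eqref{density}.

\medskip
\noindent\textit{Random matrix model.}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Complete the basis with $F_0=\id/\sqrt N$. For any Hermitian matrix $V$ indexed by $0,\dots,d$, positive or not, set
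\[
\Phi_V(\rho)=\sum V_{mn}F_n\rho F_m,\qquad C_V=\tfrac12\sum V_{mn}F_mF_n,\qquad \cL_V(\rho)=\Phi_V(\rho)-C_V\rho-\rho C_V .
\]
Matrices indexed by $1,\dots,d$ are padded with zeros, which recovers Eq.~\eqref{gksl}. The range of $\cL_V$ consists of traceless matrices. Its spectrum is therefore $0$ together with the spectrum of the real $d\times d$ matrix
\[
M(V)_{ij}=\Tr F_i\cL_V(F_j),\qquad 1\le i,j\le d .
\]
Let also $(\widehat\Phi_V)_{ij}=\Tr F_i\Phi_V(F_j)$ for $0\le i,j\le d$. We need three observations.

(a) The Choi correspondence $V\mapsto\widehat\Phi_V$ is an isometry from Hermitian matrices onto real matrices of order $N^2$. Indeed, the maps $\rho\mapsto F_n\rho F_m$ are orthonormal, $\Phi_V$ preserves Hermiticity, and the real dimensions agree. Cyclicity of the trace gives $\widehat\Phi_V^{\,T}=\widehat\Phi_{V^T}$.

(b) Row $0$ of $\widehat\Phi_V$ lists the coordinates of $C_V$, because $2\Tr C_VF_j=\Tr\Phi_V(F_j)=\sqrt N(\widehat\Phi_V)_{0j}$.

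(c) Let $V^\circ$ be $V$ with row and column $0$ deleted. The deleted terms add up to
\[
\cL_V(\rho)-\cL_{V^\circ}(\rho)=\tfrac12[A-A^\dagger,\rho],\qquad A=N^{-1/2}\sum_{n\ge1}V_{0n}F_n .
\]

From $\sum_{n\ge0}F_n\rho F_n=(\Tr\rho)\id$ and (c) we get $M(\id)=-N\id$. Hence on traceless matrices
\begin{equation}\label{affine}
\cL'=\frac{N^2}{\Tr W}\,L+N\Big(1-\frac{N^2}{\Tr W}\Big),\qquad L=M(W-\id).
\end{equation}
Since $\Tr W$ has mean $d$ and variance $1$, the factor tends to $1$ and the shift to $0$ in probability. It suffices to study $L$.

Now let $V$ be a GUE matrix with $\E|V_{mn}|^2=1/d$, and put $\Gamma=V^\circ$. By (a), the entries of $\widehat\Phi_V$ are independent real Gaussians of variance $1/d$. The block $i,j\ge1$ is thus a real Ginibre matrix $G_R$. By (b), $C=C_V$ is a GUE matrix independent of $G_R$ and normalized as in (F1). We obtain the exact identity $M(V)=G_R-D$, where $D$ is the compression of $\rho\mapsto C\rho+\rho C$ to traceless matrices. By (c),
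\begin{equation}\label{model}
\|M(\Gamma)-(G_R-D)\|\le2\|A\|_2,\qquad \E\|A\|_2^3=O(N^{-3/2}).
\end{equation}
In particular $\E\|M(\Gamma)\|^3=O(1)$ by (F2).

Three steps remain. The matrices $W-\id$ and $\Gamma$ have the same covariance and can be exchanged inside a regularized determinant (Lemma~\ref{lem:swap}). For $G_R-D$ this determinant is given by a scalar maximization, which leads to Eq.~\eqref{u} (Lemma~\ref{lem:pot}). A polynomial bound on the resolvent then removes the regularization (Lemma~\ref{lem:inv}).

\medskip
\noindent\textit{More general Lindbladians.}
Reference~\cite{DLTCZ} also reported, on numerical grounds, that the spectrum is insensitive to the sampling of $K$. We prove the following form of this statement.

\begin{theorem}\label{thm:univ}
Let $B=B_N$ be deterministic $d\times d$ matrices with $\Tr BB^\dagger=d$, $\|B\|\le c$ and $\|B^{-1}\|\le N^c$, where $c$ is fixed. In Eq.~\eqref{ens} take $W=UBZZ^\dagger B^\dagger U^\dagger$, with $U$ an independent Haar unitary, and put $\sigma^2=\Tr(BB^\dagger)^2/d$. Then the empirical eigenvalue distribution of $\cL'/\sigma$ converges weakly, in probability, to $\nu$.
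\end{theorem}

By conditioning, $B$ may be random and independent of $(U,Z)$ if it obeys the bounds with probability tending to one. This covers the Fuss--Catalan ensembles with $r$ Ginibre factors, where $\sigma^2\to r$, and the Bures ensemble, where $\sigma^2\to3/2$. Within this class the shape of the lemon is universal. Its size is proportional to the relative standard deviation $\sigma$ of the eigenvalues of $K$, so the numerical statement of Ref.~\cite{DLTCZ} has to be read up to a dilation. An analogous dilation for $K$ of reduced rank is noted in Ref.~\cite{H26}.

The proof also accommodates a Hamiltonian. Here we fix the traces on average.

\begin{corollary}
Let $K=NZZ^\dagger/d$, let $H'$ be an independent GUE matrix with $\E\Tr H'^2=N$, and let $H=\alpha H'/N$ with $\alpha\ge0$ fixed. The empirical eigenvalue distribution of $N(\cL+1)$ converges weakly, in probability, to $\Delta u_\alpha/4\pi$, where
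\[
u_\alpha(z)=\sup_{s>0}\Big\{\int\log(r+s)\,d\mu_{\alpha,z}(r)-s\Big\}.
\]
Here $\mu_{\alpha,z}$ is the limiting law of the squared singular values of $z+Q\otimes\id+\id\otimes\overline Q$, with $Q=C+i\alpha H'$ and $C$ an independent GUE matrix as in {\rm(F1)}. For $\alpha=1/2$ the limit is rotation invariant.
\end{corollary}

\noindent\textit{Conclusions.}
The lemon is the region in which the supremum in Eq.~\eqref{u} is attained at a positive $s$. Its Ginibre model comes from a single Gaussian matrix, one row of which supplies the Hermitian correction. Like the derivation in Ref.~\cite{DLTCZ}, our proof determines the support of the limiting density. It leaves room for $o(N^2)$ eigenvalues elsewhere and so does not determine the spectral gap. Two samplings tested numerically there, the arcsine ensemble and one built from singular values, lie outside Theorem~\ref{thm:univ}.

\setcounter{equation}{0}
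\renewcommand{\theequation}{S\arabic{equation}}

\section{Supplemental Material}

For a complex $d\times d$ matrix $T$ and $\eta\ge0$ put
\[
f_\eta(T)=\frac1d\log\det(TT^\dagger+\eta^2)=\frac1d\log\det\begin{pmatrix}\eta&T\\-T^\dagger&\eta\end{pmatrix}.
\]
For $\eta>0$ the derivatives in a direction $Y$ satisfy
\begin{equation}\label{der}
|\partial_Yf_\eta|\le\frac{\|Y\|_2}{\eta\sqrt d},\qquad
|\partial_Y^kf_\eta|\le2(k-1)!\,\frac{\|Y\|^k}{\eta^k}.
\end{equation}
The first bound follows from $\partial_Yf_\eta=\frac2d\re\Tr[T^\dagger(TT^\dagger+\eta^2)^{-1}Y]$. The second holds because the block matrix is $\eta$ plus an anti-Hermitian matrix, so its inverse has norm at most $1/\eta$.

\subsection{From the Lindblad operator to the model}

\begin{lemma}\label{lem:swap}
Let $\phi:\mathbb R\to\mathbb R$ have bounded derivatives of orders one to three. For $z\in\mathbb C$ and $0<\eta\le1$, the values of $\E\,\phi(f_\eta(T-z))$ for $T=L$, $T=M(\Gamma)$ and $T=G_R-D$ differ by
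\begin{equation}\label{err}
O(N^{-1}\eta^{-3}+N^{-1/2}\eta^{-1}).
\end{equation}
Moreover $\E\|L\|_2^2=O(d)$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_d$ be the columns of $Z$, and let $\Gamma_1,\dots,\Gamma_d$ be independent copies of $\Gamma$. Then $L=\sum_aM(g_ag_a^\dagger-\id/d)$, while $M(\Gamma)$ is distributed as $\sum_aM(\Gamma_a/\sqrt d)$. The summands of both sums are independent and centered. Their covariances agree, since for Hermitian $V$ both $g_a^\dagger Vg_a$ and $\Tr V\Gamma_a/\sqrt d$ have variance $\Tr V^2/d^2$. In particular $\E\|L\|_2^2=\E\|M(\Gamma)\|_2^2=O(d)$.

The generator with $K=gg^\dagger$ has the single jump operator $F_g=\sum_n\bar g_nF_n$, so $\|M(gg^\dagger)\|\le2\|F_g\|^2$. For $g=g_a$, this operator is the traceless part of an $N\times N$ Ginibre matrix with entry variance $1/d$. By (F2) and $\|M(\id/d)\|=N/d$, the norm of each summand of $L$ has third moment $O(N^{-3})$. The same holds for $M(\Gamma_a/\sqrt d)$.

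Exchange the summands one at a time, expanding $\phi\circ f_\eta$ to second order in the summand being exchanged. The expectations of the Taylor polynomials agree. By Eq.~\eqref{der}, each of the $d$ exchanges leaves a remainder $O(N^{-3}\eta^{-3})$. Passing from $M(\Gamma)$ to $G_R-D$ costs $O(N^{-1/2}\eta^{-1})$ by Eqs.~\eqref{model} and~\eqref{der}.
\end{proof}

\subsection{The potential of the model}

\begin{lemma}\label{lem:pot}
Let $G_R$ be a real Ginibre matrix of order $d$ with entry variance $1/d$. For every deterministic complex $T$ and $d^{-1/3}\le\eta\le1$,
\[
\E\,|f_\eta(T+G_R)-\psi(T)|\le5\eta,\qquad\text{where}\quad \psi(T)=\sup_{s>0}\{f_{\sqrt s}(T)-s\}.
\]
\end{lemma}

\begin{proof}
Let $P(T,w)=\det(TT^\dagger+|w|^2)$, and let $\xi$ be a centered circular complex Gaussian with $\E|\xi|^2=1/d$. We first check the real version of the identity of Ref.~\cite{Bu},
\begin{equation}\label{duality}
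\E P(T+G_R,w)=\E P(T,w+\xi).
\end{equation}
By Cauchy--Binet, $P=\sum_k|w|^{2k}e_k(T)$, where $e_k$ is the sum of the squared moduli of all minors of order $d-k$. Let $\Delta_T$ be the Laplacian in the real parts of the entries. A minor is affine in each entry, and each minor of order $d-k-1$ occurs as a cofactor in $(k+1)^2$ ways. Hence $\frac12\Delta_Te_k=(k+1)^2e_{k+1}$, which means $\frac12\Delta_TP=\partial_w\partial_{\bar w}P$. The two sides of Eq.~\eqref{duality} are the finite series $e^{\Delta_T/2d}P$ and $e^{\partial_w\partial_{\bar w}/d}P$, so they are equal.

The variable $d|\xi|^2$ is standard exponential. For every $s>0$, monotonicity of $P$ in $|w|$ therefore gives
\[
\E P(T+G_R,\eta)\ge\E P(T+G_R,0)=\E P(T,\xi)\ge e^{-ds}P(T,\sqrt s).
\]
For an upper bound, use $P(T,w)\le e^{d(\psi+|w|^2)}$ and the Cauchy--Schwarz inequality $|\eta+\xi|^2\le(1+\eta)(\eta+|\xi|^2)$:
\[
P(T,\eta+\xi)\le(1+\eta)^{2d}P\Big(T,\frac{\eta+\xi}{1+\eta}\Big)\le e^{d(\psi+3\eta)}\,e^{d|\xi|^2/(1+\eta)}.
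\]
The last factor has mean $1+1/\eta\le e^{d\eta}$. With $f=f_\eta(T+G_R)$ we have shown that
\[
\psi\le d^{-1}\log\E e^{df}\le\psi+4\eta .
\]
By Eq.~\eqref{der}, $d\cdot f$ is a $(1/\eta)$-Lipschitz function of the standard Gaussians $\sqrt d\,(G_R)_{ij}$. By (F3), $\E f$ lies below $d^{-1}\log\E e^{df}$ by at most $1/(2d\eta^2)\le\eta$. The standard deviation of $f$ is at most $1/(d\eta)\le\eta$.
\end{proof}

\subsection{A bound on the resolvent}

\begin{lemma}\label{lem:inv}
For fixed non-real $z$, the resolvent $R=(L-z)^{-1}$ satisfies $\|R\|\le d^{13}$ with probability tending to one.
\end{lemma}

\begin{proof}
Let $p$ be a nonzero complex polynomial of degree at most $2d$ in the $2d^2$ real coordinates of $Z$. Freeze all coordinates but one, $x$. Then $\partial_xp/p=\sum_k(x-r_k)^{-1}$, where the $r_k$ are the roots. This can exceed $d^5$ in modulus only if $x$ is within $2d^{-4}$ of a root. The density of $x$ is at most $\sqrt d$, so this has probability at most $8d^{-5/2}$. Thus, with probability $1-O(d^{-1/2})$, all logarithmic partial derivatives of $p$ have modulus at most $d^5$.

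For $p=\det Z$ these derivatives include the entries of $Z^{-1}$, so $\|Z^{-1}\|\le d^6$. Next take $p=\det(M(ZZ^\dagger-\id)-z)$, which is nonzero at $Z=0$. For Hermitian $V$ of order $d$, the variation $\delta Z=\frac12V(Z^\dagger)^{-1}$ produces $\delta W=V$ and $\delta p/p=\Tr RM(V)$. Hence, simultaneously for all such $V$,
\[
|\Tr RM(V)|\le2d^6\|\delta Z\|_2\le d^{12}\|V\|_2 .
\]

Every real symmetric $d\times d$ matrix $S$ is reached in this way. To see this, pad $S$ with zeros and use (a) to write it as $\widehat\Phi_V$, with $\|V\|_2=\|S\|_2$ and $V=V^T$. Then $C_V=0$ by (b). Since $V$ is real, $A=A^\dagger$ in (c). Therefore $M(V^\circ)=S$ and $|\Tr RS|\le d^{12}\|S\|_2$.

It follows that $\|R+R^T\|_2^2\le8d^{24}$ and $|\Tr R|\le d^{13}$. These two bounds control all of $R$. As $L$ is real, $R-\overline R=(z-\bar z)R\overline R$, and so
\[
\|R\|_2^2=\tfrac12\|R+R^T\|_2^2-\Tr R\overline R=\tfrac12\|R+R^T\|_2^2-\frac{\im\Tr R}{\im z}=O(d^{24}).\qedhere
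\]
\end{proof}

\subsection{Convergence of the spectrum}\label{sec:conv}

We now prove Theorem~\ref{thm:main}. Fix a non-real $z$ and take $\eta=N^{-1/4}$, so that the error~\eqref{err} is $O(\eta)$. All limits are in probability unless stated otherwise.

The eigenvalues of $D$ interlace the $N^2$ pairwise sums of eigenvalues of $C$. By (F1) their distribution tends to the symmetric law $\mu$, and by (F2) they stay bounded. Thus $f_{\sqrt s}(-D-z)$ tends to the integral in Eq.~\eqref{u}. The convergence is uniform for $0<s\le1$, as the $s$-derivatives are at most $|\im z|^{-2}$. Larger $s$ do not affect either supremum, since these derivatives are also at most $1/s$. Hence $\psi(-D-z)\to u(z)$.

Apply Lemma~\ref{lem:pot} conditionally on $D$, at $\eta$ and at $2\eta$. Then apply Lemma~\ref{lem:swap} with $\phi(x)=e^{-(x-u(z))^2}$ and with $\phi(x)=x$. This gives
\begin{equation}\label{two}
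f_\eta(L-z)\to u(z),\qquad \E[f_{2\eta}(L-z)-f_\eta(L-z)]=O(\eta).
\end{equation}
For $x\ge0$ we have
\[
\frac{\log(1+x)}{1+\log(1+x)}\le\frac x{1+x}\le\log\frac{1+4x}{1+x}.
\]
Put $x=\eta^2/s_k^2\le\|R\|^2$, where $s_k$ are the singular values of $L-z$, and average over $k$. At $L-z$ this yields
\[
0\le f_\eta-f_0\le\big[1+\log(1+\|R\|^2)\big]\,(f_{2\eta}-f_\eta).
\]
By Lemma~\ref{lem:inv} the first factor is $O(\log N)$ with probability tending to one. The second is nonnegative with mean $O(N^{-1/4})$. Therefore $f_0(L-z)\to u(z)$.

Let $\lambda_k$ be the eigenvalues of $L$ and $\nu_N$ their empirical distribution. Then $f_0(L-z)=\frac2d\sum_k\log|z-\lambda_k|$, whose Laplacian is $4\pi\nu_N$. Schur's inequality gives $\E\frac1d\sum_k|\lambda_k|^2\le\E\|L\|_2^2/d=O(1)$. Since $\log|z|$ is locally square integrable, $\E\int f_0(L-z)^2d^2z$ over any fixed disk is bounded in $N$. By uniform integrability, $\E\int|f_0(L-z)-u(z)|\,d^2z\to0$ on every disk. For smooth compactly supported $\varphi$ we conclude that
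\[
\int\varphi\,d\nu_N=\frac1{4\pi}\int f_0(L-z)\,\Delta\varphi\,d^2z\to\frac1{4\pi}\int u\,\Delta\varphi\,d^2z .
\]
The second moment bound prevents loss of mass. So $\nu=\Delta u/4\pi$ is a probability measure and $\nu_N\to\nu$ weakly.

For the model in Theorem~\ref{thm:main}, run the same argument in dimension $N^2$ with $D=C\otimes\id+\id\otimes C$ and $L=G_R-D$. No exchange is needed. The resolvent bound follows from the first paragraph of the proof of Lemma~\ref{lem:inv}, since the entries of $R$ are the logarithmic derivatives of $\det(G_R-D-z)$.

\subsection{The border of the support}

Write $z=x+iy$ and $I(x,v)=\int[(x-t)^2+v]^{-1}d\mu(t)$. This function decreases strictly to $0$ as $v$ grows. For $|x|<2$ we have $I(x,0)=\infty$, because $\mu$ has a continuous positive density there. For $|x|\ge2$, the inequality $(2-a-b)^2\ge4(1-a)(1-b)$ gives
\[
I(x,0)\le I(2,0)\le\frac14\Big(\frac2\pi\int_{-1}^1\frac{\sqrt{1-a^2}}{1-a}\,da\Big)^2=1 .
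\]
So $I(x,v)=1$ has a positive solution $v(x)$ exactly when $|x|<2$; its square root is Biane's function~\cite{Bi}. The solution is unique, and smooth by the implicit function theorem. It tends to $0$ at $\pm2$, since $I(\pm2,v)<1$ for all $v>0$. Thus $\Omega=\{|x|<2,\ y^2<v(x)\}$.

The $s$-derivative of the expression in Eq.~\eqref{u} is $I(x,y^2+s)-1$. Outside $\overline\Omega$ it is negative. There $u(z)=2\int\log|z-t|\,d\mu(t)$, which is harmonic because $[-2,2]\subset\overline\Omega$.

Inside $\Omega$ the maximum is at $s=v(x)-y^2$. With $q=(x-t)^2+v(x)$ we get
\[
u=y^2-v(x)+\int\log q\,d\mu,\qquad \partial_xu=2\int\frac{x-t}{q}\,d\mu .
\]
Put $\beta_j=\int(x-t)^jq^{-2}d\mu$. The relation $\int q^{-1}d\mu=1$ gives $\beta_2=1-v\beta_0$ and $v'=-2\beta_1/\beta_0$. Hence $\Delta u=2+2(1-2\beta_2-v'\beta_1)$, and the density of $\nu$ in $\Omega$ is
\begin{equation}\label{density}
\frac{\Delta u}{4\pi}=\frac1\pi\Big(v\beta_0+\frac{\beta_1^2}{\beta_0}\Big)>0 .
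\end{equation}
It does not depend on $y$, as found in Refs.~\cite{HZ,T21}.

This proves that $\operatorname{supp}\nu=\overline\Omega$. Its boundary consists of $\pm2$ and the non-real points with $I(x,y^2)=1$. For $G(z)=\int(z-t)^{-1}d\mu(t)$ we have
\[
\im[z+G(z)]=y\,[1-I(x,y^2)],
\]
which gives the first equation in~\eqref{lemon}.

\subsection{The Stieltjes transform of $\mu$}

It remains to identify $G$. Let $\mathsf C_k$ be the Catalan numbers. The odd moments of $\mu$ vanish. By Vandermonde's identity, the moment of order $2k$ is
\[
4^{-k}\sum_j\binom{2k}{2j}\mathsf C_j\mathsf C_{k-j}
=\frac{4^{-k}(2k)!}{(k+1)!^2}\sum_j\binom{k+1}{j}\binom{k+1}{k-j}=4^{-k}\mathsf C_k\mathsf C_{k+1}.
\]
With $a_j=16^{-j}\binom{2j}{j}^2$, the elliptic integrals are $\mathbf K(m)=\frac\pi2\sum a_jm^j$ and $\mathbf E(m)=\frac\pi2\sum a_jm^j/(1-2j)$. Since $a_j/a_{j-1}=(1-\frac1{2j})^2$, the expression for $G$ in Eq.~\eqref{lemon} expands for $|z|>2$ as
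\[
2z+z^3\sum_{j\ge1}\frac{a_{j-1}}{2j(2j-3)}\Big(\frac4{z^2}\Big)^j=\sum_{k\ge0}\frac{4^{-k}\mathsf C_k\mathsf C_{k+1}}{z^{2k+1}}.
\]
Here the term $j=1$ cancels $2z$, and for $j=k+2$ we used $\binom{2k+2}{k+1}=(k+2)\mathsf C_{k+1}=2(2k+1)\mathsf C_k$. The right side is the moment series of the Stieltjes transform. Both functions are analytic off $[-2,2]$, so they agree there. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Other samplings of the Kossakowski matrix}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Put $\Gamma'=(W-\id)/\sigma$ and note that $1\le\sigma\le c$. Wick's formula gives $\E\Tr\Gamma'=0$ and $\E\Tr\Gamma'^2=d$, as for the GUE matrix $\Gamma$. For both matrices these traces have variance $O(1)$, by (F2) and (F3). As in Eq.~\eqref{affine}, it suffices to study $L=M(\Gamma')$.

Call an ordered list $\kappa\in\mathbb R^d$ \emph{good} if
\[
\max|\kappa_a|\le c',\qquad \Big|\sum\kappa_a\Big|\le\sqrt N,\qquad \Big|\sum\kappa_a^2-d\Big|\le\sqrt N .
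\]
For a large constant $c'$, the spectra of $\Gamma$ and $\Gamma'$ are good with probability tending to one. Given its spectrum $\kappa$, either matrix is distributed as $\sum\kappa_ah_ah_a^\dagger$, where $h_a$ are the columns of a Haar unitary. For good $\kappa$, its image under $M$ is
\[
\sum_a\kappa_aY_a+O(N^{-1/2})\,\id,\qquad Y_a=M(h_ah_a^\dagger-\id/d).
\]
A column of $Z$ is a uniform unit vector times an independent length whose sixth moment is at least $1$. The proof of Lemma~\ref{lem:swap} therefore gives $\E\|Y_a\|^3=O(N^{-3})$. The $Y_a$ are exchangeable and sum to zero, so for $\delta\in\mathbb R^d$
\begin{equation}\label{exch}
\E\Big\|\sum\delta_aY_a\Big\|_2^2\le\frac d{d-1}\,|\delta|^2\,\E\|Y_1\|_2^2=O(|\delta|^2).
\end{equation}

We claim that the conditional expectation of $\phi(f_\eta(M(\cdot)-z))$ is the same for all good $\kappa$, up to the error~\eqref{err}. First shift and scale $\kappa$ to have mean $0$ and mean square $1$; this moves it by $O(1)$ in Euclidean norm. Draw $\zeta_1,\dots,\zeta_d$ independently and uniformly from the resulting list. The empirical distribution functions of the sample and of the list differ at each point by at most $d^{-1/2}$ in mean. Integrating, we find that the sorted sample is at mean $\ell^1$ distance $O(\sqrt d)$ from the list. The entries are bounded, so the mean squared Euclidean distance is also $O(\sqrt d)$.

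By exchangeability, sorting does not change the law of $\sum\zeta_aY_a$. Equations~\eqref{der} and~\eqref{exch} show that passing to this sum costs $O(N^{-1/2}\eta^{-1})$. Now condition on the $Y_a$ and exchange the $\zeta_a$ one at a time for independent random signs. As in Lemma~\ref{lem:swap}, this costs $O(N^{-1}\eta^{-3})$. The result does not involve $\kappa$, which proves the claim.

Both statements in Eq.~\eqref{two} hold for $M(\Gamma)$ by Lemma~\ref{lem:swap}. They survive conditioning on a good spectrum, because this event has probability tending to one and $f_{2\eta}-f_\eta\ge0$. By the claim they hold for $M(\Gamma')$ conditioned on a good spectrum. Under this conditioning, Eq.~\eqref{exch} also gives $\E\|L\|_2^2=O(d)$.

Finally, Lemma~\ref{lem:inv} holds with a larger exponent. Condition on $U$, put $B_1=UB$, and use the variation $\delta Z=\frac\sigma2B_1^{-1}V(B_1^\dagger)^{-1}(Z^\dagger)^{-1}$, which produces $\delta\Gamma'=V$. The rest of Sec.~\ref{sec:conv} applies unchanged.
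\end{proof}

For the Fuss--Catalan ensembles, $B$ is a normalized product of $r-1$ Ginibre matrices. The bounds on $B$ follow from (F2) and the bound on $Z^{-1}$ above, and by the Wick computation each factor adds $1$ to the limit of $\sigma^2$. For the Bures ensemble, $B$ is a normalized sum of two Haar unitaries. Its squared singular values are proportional to $1+\cos\theta_a$, where $\theta_a$ are the eigenphases of a Haar unitary. These equidistribute, and with probability $1-O(1/d)$ none is within $d^{-2}$ of $\pi$.

\subsection{Adding a Hamiltonian}

\begin{proof}[Proof of the Corollary]
On traceless matrices $N(\cL+1)=(N^2/d)(L+J)-N/d$, where $J$ is the real matrix of $-i\alpha dN^{-2}[H',\cdot\,]$. Conditionally on $H'$, the comparison in Lemma~\ref{lem:swap} and the bound in Lemma~\ref{lem:inv} hold with $J$ added to each matrix. In the latter, $p$ is nonzero when $Z$ is a large multiple of $\id$. Also $\E\|J\|_2^2=O(d)$, and Lemma~\ref{lem:pot} allows any $T$. By Sec.~\ref{sec:conv}, it is enough to show that $\psi(J-D-z)\to u_\alpha(z)$.

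Up to an error of vanishing norm, $D-J$ is a codimension-one compression of $Q\otimes\id+\id\otimes\overline Q$. Normalized traces of words in independent GUE matrices converge in probability to constants~\cite{Vo}, and traces of tensor products factorize. With (F2), this shows that $\mu_{\alpha,z}$ exists and that $f_{\sqrt s}(J-D-z)\to\int\log(r+s)\,d\mu_{\alpha,z}(r)$ uniformly for $\epsilon\le s\le1$. These functions increase with $s$, so restricting the suprema to $[\epsilon,1]$ changes them by at most $\epsilon$. This gives the convergence.

For $\alpha=1/2$, the matrix $Q$ is complex Ginibre up to an error of vanishing norm. By phase invariance, the limiting trace of a word vanishes unless $Q$ and $Q^\dagger$ occur equally often. Hence $\mu_{1/2,z}$ depends only on $|z|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DLTCZ} S. Denisov, T. Laptyeva, W. Tarnowski, D. Chru\'sci\'nski, and K. \.Zyczkowski, \textsl{Universal spectra of random Lindblad operators}, Phys. Rev. Lett. \textbf{123}, 140403 (2019); arXiv:1811.12282.
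\bibitem{T21} W. Tarnowski, I. Yusipov, T. Laptyeva, S. Denisov, D. Chru\'sci\'nski, and K. \.Zyczkowski, \textsl{Random generators of Markovian evolution: A quantum-classical transition by superdecoherence}, arXiv:2105.02369.
\bibitem{H26} M. Hontarenko, W. Tarnowski, S. Denisov, and K. \.Zyczkowski, \textsl{Beyond the lemon: Spectra of random Lindblad operators with a Hamiltonian component}, arXiv:2610.19261.
\bibitem{LT} S. Lange and C. Timm, \textsl{Random-matrix theory for the Lindblad master equation}, Chaos \textbf{31}, 023101 (2021).
\bibitem{SRD} L. S\'a, P. Ribeiro, and S. Denisov, \textsl{What we talk about when we talk about dissipative quantum chaos}, arXiv:2605.21628.
\bibitem{Kh} B. Khoruzhenko, \textsl{Large-$N$ eigenvalue distribution of randomly perturbed asymmetric matrices}, J. Phys. A \textbf{29}, L165 (1996).
\bibitem{BL} P. Biane and F. Lehner, \textsl{Computation of some examples of Brown's spectral measure in free probability}, Colloq. Math. \textbf{90}, 181 (2001).
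\bibitem{BCC} C. Bordenave, P. Caputo, and D. Chafa\"{\i}, \textsl{Spectrum of Markov generators on sparse random graphs}, Comm. Pure Appl. Math. \textbf{67}, 621 (2014).
\bibitem{HZ} C.-W. Ho and P. Zhong, \textsl{Brown measures of free circular and multiplicative Brownian motions with self-adjoint and unitary initial conditions}, arXiv:1908.08150.
\bibitem{Zh} P. Zhong, \textsl{Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra}, arXiv:2108.09844.
\bibitem{Sn} P. \'Sniady, \textsl{Random regularization of Brown spectral measure}, J. Funct. Anal. \textbf{193}, 291 (2002).
\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur, \textsl{Random matrices: universality of ESDs and the circular law}, Ann. Probab. \textbf{38}, 2023 (2010).
\bibitem{AN} G. Aubrun and I. Nechita, \textsl{Realigning random states}, J. Math. Phys. \textbf{53}, 102210 (2012).
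\bibitem{books} For (F1) and (F2), T. Tao, \textsl{Topics in Random Matrix Theory} (AMS, 2012), Secs.~2.3 and 2.4. For (F3), S. Boucheron, G. Lugosi, and P. Massart, \textsl{Concentration Inequalities} (Oxford, 2013), Chaps.~3 and 5.
\bibitem{Gi} V. L. Girko, \textsl{Circular law}, Theory Probab. Appl. \textbf{29}, 694 (1985).
\bibitem{GKZ} A. Guionnet, M. Krishnapur, and O. Zeitouni, \textsl{The single ring theorem}, Ann. of Math. \textbf{174}, 1189 (2011).
\bibitem{Ch} S. Chatterjee, \textsl{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34}, 2061 (2006).
\bibitem{BvH} T. Brailovskaya and R. van Handel, \textsl{Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. \textbf{34}, 1734 (2024).
\bibitem{Bu} Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, and P. Warcho{\l}, \textsl{Dysonian dynamics of the Ginibre ensemble}, Phys. Rev. Lett. \textbf{113}, 104102 (2014).
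\bibitem{dual} J. Grela, \textsl{Diffusion method in random matrix theory}, arXiv:1506.05927; D.-Z. Liu and L. Zhang, \textsl{Phase transition of eigenvalues in deformed Ginibre ensembles}, arXiv:2204.13171.
\bibitem{BBM} G. Ben Arous, P. Bourgade, and B. McKenna, \textsl{Exponential growth of random determinants beyond invariance}, Probab. Math. Phys. \textbf{3}, 731 (2022).
\bibitem{HS} Y. Han and Z. Song, \textsl{A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.
\bibitem{Bi} P. Biane, \textsl{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46}, 705 (1997).
\bibitem{Vo} D. Voiculescu, \textsl{Limit laws for random matrices and free products}, Invent. Math. \textbf{104}, 201 (1991); G. W. Anderson, A. Guionnet, and O. Zeitouni, \textsl{An Introduction to Random Matrices} (Cambridge, 2010), Sec.~5.4.
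\end{thebibliography}

\end{document}
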